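# Conflict as Curvature: Direction-oriented Multi-objective Descent Can Outpace Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-avoidant gradient methods are designed to balance tasks, and their standard guarantees on the average loss are no better than those of gradient descent. We ask whether they can minimize the average loss faster. We show that they can, using the direction-oriented update of Xiao, Ban and Ji with a clipped step and a cyclic schedule $\lambda=0,1,3,7,\dots$ for its regularization coefficient. When the disagreement between task gradients follows the curvature, one cycle achieves a fixed fraction of the progress of a trust-region Newton step. The method uses no Hessian, momentum or line search. In multi-task regression with shared features and $K$ Gaussian task vectors, the $\Omega(K)$ largest Hessian eigenvalues enter the iteration complexity only through logarithms. On an $m$-dimensional family of such problems, every deterministic method that sees one weighted gradient per iteration needs $\Omega(m)$ iterations. Our method needs $\widetilde O(\sqrt m)$, and a variant with capped weights needs $O(\log^4 m)$.

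## 1 Introduction

Multi-objective optimization (MOO) is a common framework for training one model on several tasks. Given losses $L_1,\dots,L_K$ on $\mathbb R^m$ and a preference vector $\widetilde w$ in the probability simplex $\mathcal W$, the target is often

$$\min_{\theta\in\mathbb R^m}\ L_0(\theta):=\sum_{i=1}^K\widetilde w_iL_i(\theta).\tag{1}$$

Linear scalarization applies a single-objective optimizer to (1). Gradient manipulation methods such as MGDA (Désidéri, 2012), PCGrad (Yu et al., 2020) and CAGrad (Liu et al., 2021) combine the task gradients so as to reduce conflict. Xiao, Ban and Ji (2023) introduced a direction-oriented formulation, the basis of their algorithm SDMGrad. Its coefficient $\lambda$ moves the update from MGDA at $\lambda=0$ to gradient descent (GD) as $\lambda\to\infty$.

In existing theory, $\lambda$ trades progress on $L_0$ for balance between tasks. Xiao et al. prove stationarity for $L_0$ by taking $\lambda$ so large that the update is nearly a gradient step. Yet in one of their experiments a tuned $\lambda$ lowers the average training loss. This suggests a question that, to our knowledge, has not been studied:

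> *Can the directions between MGDA and GD minimize $L_0$ in fewer iterations than every method based on scalarization?*

The answer is yes. Suppose that the tasks have similar curvature and different minimizers. Their gradients then disagree most along directions of high curvature. An update that avoids conflict suppresses those directions, and $\lambda$ sets the level at which suppression begins.

| Method | Multi-task regression | Family of Theorem 3 |
|---|---|---|
| GD on $L_0$ | $\widetilde O(\kappa)$ | $\Omega(m)$ |
| Accelerated GD on $L_0$ (Nesterov, 2004) | $\widetilde O(\sqrt\kappa)$ | $\Omega(m)$ |
| Any deterministic method with one weighted gradient per iteration | N/A | $\Omega(m)$ |
| **SweepGrad** (Corollary 2) | $\widetilde O(\sqrt k\,\kappa_k)$ | $\widetilde O(\sqrt m)$ |
| **SweepGrad-Cap** (Corollary 2) | $\widetilde O(\kappa_k)$ | $O(\log^4m)$ |

**Table 1.** Iterations to minimize the average loss from distance $O(\sigma)$, where $\sigma$ is the per-coordinate spread of the task vectors. Here $\kappa$ is the condition number and $k\le K/384$. The quantity $\kappa_k$, defined in (7), ignores the top $k$ eigenvalues, and $\kappa_m=1$.

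### 1.1 Our Contributions

**A second-order role for $\lambda$.** We prove that one geometric sweep of $\lambda$ competes with a trust-region Newton step (Proposition 1). Convexity is not needed.

**Simple algorithms.** SweepGrad uses the direction of Xiao et al. unchanged, with clipping and a fixed cyclic schedule. SweepGrad-Cap also bounds each weight by twice its preference.

**Logarithmic dependence on the top curvature.** We give nonconvex and strongly convex guarantees under a condition that links conflict to curvature (Theorems 1 and 2). We verify this condition for multi-task regression, where two tasks already remove the polynomial dependence on the largest eigenvalue (Corollaries 1 and 2).

**A separation from scalarization.** On the same problem family, scalarization needs $\Omega(m)$ iterations with any deterministic gradient-based optimizer, even with adaptive weights (Theorem 3). The gap to SweepGrad-Cap is superpolynomial.

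## 2 Related Works

**Gradient-based MOO.** Convergence to Pareto stationarity has been studied extensively (Chen et al., 2023; Xiao et al., 2023; Zhang et al., 2025). Hu, Ho and Yu (2026) unify many aggregation rules, with iteration bounds proportional to the smoothness constant. They also propose capped MGDA for robustness, and we borrow their cap. None of these bounds improves on GD for problem (1).

**Comparisons with scalarization.** Kurin et al. (2022) and Xin et al. (2022) find that tuned scalarization often matches gradient manipulation in practice. The closest positive result that we know is due to Yu et al. (2020). They give conditions, including high curvature, under which one PCGrad step beats one GD step with the same step size. That comparison gives no iteration bound and does not cover other optimizers. Efroni et al. (2025) obtain faster rates by reweighting tasks that share a minimizer. Our speedup comes from tasks whose minimizers differ.

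**Preconditioning and minimum-norm directions.** Explicit preconditioners can be built from gradient covariances (Le Roux et al., 2007) or random sketches (Frangella et al., 2023). We claim no advantage over them. Our finding is that the conflict-avoidant direction preconditions without any such construction.

Several ingredients have precedents. Our one-step estimate parallels the descent method of Goldstein (1977), and Davis and Jiang (2022) search over a geometric grid of Goldstein radii. Cycling a parameter through the scales of a spectrum goes back to Peaceman and Rachford (1955). Linear rates from repeated minimization over balls appear in Carmon et al. (2020). Lemma 3 adapts the sorted-block argument of Candès, Romberg and Tao (2006).

## 3 Preliminaries

### 3.1 The Direction-oriented Update

Let $g_i=\nabla L_i(\theta)$, $G=(g_1,\dots,g_K)$ and $g_0=G\widetilde w$. Fix a compact convex set $\mathcal V$ with $\widetilde w\in\mathcal V\subseteq\mathcal W$. For $\lambda\ge0$, define

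$$d_\lambda(\theta)=Gw_\lambda+\lambda g_0,\qquad w_\lambda\in\arg\min_{w\in\mathcal V}\|Gw+\lambda g_0\|^2.\tag{2}$$

The vector $d_\lambda$ is unique. For $\mathcal V=\mathcal W$ it is the direction that SDMGrad estimates. Throughout, gradients are exact and (2) is solved exactly. One *iteration* evaluates $G$ at one point.

### 3.2 Measuring Conflict

We define the *conflict* along $v$ by

$$c_\theta(v)=\max_{w\in\mathcal V}\langle g_0-Gw,\,v\rangle\ \ge 0.\tag{3}$$

For $\mathcal V=\mathcal W$ this equals $\langle g_0,v\rangle-\min_i\langle g_i,v\rangle$. It measures, to first order, how far the worst task lags behind the average after a step $-v$.

## 4 Our Method

### 4.1 The Coefficient $\lambda$ as a Spectral Cutoff

As motivation, take $L_i(\theta)=\frac12(\theta-a_i)^\top H(\theta-a_i)$ with $H\succ0$, and idealize the convex hull of the $a_i$ as a ball centered at their mean. A Lagrange multiplier calculation gives

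$$\frac{d_\lambda}{1+\lambda}=\tau\,(H^2+\tau I)^{-1}g_0,$$

where $\tau\ge0$ is nondecreasing in $\lambda$. This filter keeps eigenvalues below $\sqrt\tau$ and damps the rest. A small $\lambda$ therefore permits long steps in flat directions, and a large $\lambda$ corrects the sharp ones.

A single value does not suffice, because $d_\lambda$ vanishes on the copy of the hull shrunk by the factor $1/(1+\lambda)$. We therefore cycle through values of $\lambda$. The proofs do not use the idealization.

### 4.2 Proposed SweepGrad Algorithm

> **Algorithm 1: SweepGrad**
>
> **Input:** $\theta_0$, weight set $\mathcal V$, clipping radius $r>0$, residual curvature $\ell\ge0$, integers $J,N\ge1$.
>
> For $n=0,\dots,N-1$:
>
> 1. Set $\theta\leftarrow\theta_n$.
> 2. For $j=0,\dots,J-1$, set $\lambda=2^j-1$ and update
> $$\theta\leftarrow\theta-\frac1{1+\lambda}\min\Big\{\frac1{2\ell},\frac r{\|d_\lambda(\theta)\|}\Big\}\,d_\lambda(\theta).$$
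> 3. Set $\theta_{n+1}=\theta$.

We read $1/0$ as $\infty$ and make no move when $d_\lambda=0$. One pass through the inner loop is a *sweep*, so the algorithm uses $NJ$ iterations. The default weight set is $\mathcal V=\mathcal W$. The rescaling by $1/(1+\lambda)$ also appears in the implementation of Xiao et al.

### 4.3 SweepGrad with Capped Weights (SweepGrad-Cap)

A single outlying task can dominate the maximum in (3). SweepGrad-Cap prevents this by running Algorithm 1 with

$$\mathcal V=\{w\in\mathcal W:\ w_i\le2\widetilde w_i\text{ for all }i\}.$$

Problem (2) remains a convex quadratic program in $K$ variables.

## 5 Main Results

### 5.1 Definitions and Assumptions

Fix $H\succeq0$ and $\ell\ge0$ such that $M:=H+\ell I\succ0$. Write $\Lambda=\|M\|$ and $\|v\|_M^2=v^\top Mv$. The algorithm does not know $H$.

**Definition 1.** The *trust-region decrease* at radius $\rho$ is

$$\mathcal D_\rho(\theta)=\max_{\|x\|\le\rho}\Big\{\langle g_0(\theta),x\rangle-\tfrac12\|x\|_M^2\Big\}.$$

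It vanishes exactly at stationary points of $L_0$. When $\|M^{-1}g_0\|\le\rho$, it equals $\frac12\|g_0\|_{M^{-1}}^2$, the model decrease of a full Newton step with Hessian $M$.

**Assumption 1.** Each $L_i$ is differentiable, and $\|g_0(\theta)-g_0(\theta')\|_{M^{-1}}\le\|\theta-\theta'\|_M$ for all $\theta,\theta'$.

**Assumption 2.** There are $0<r\le R$ such that, for all $\theta$ and $v$,

$$r\big(\|Hv\|-\ell\|v\|\big)\le c_\theta(v)\le R\|Mv\|.$$

Assumption 2 says that conflict reveals the curvature above level $\ell$. Some such condition is necessary, since $d_\lambda$ is parallel to $g_0$ when the tasks are identical.

The condition also tolerates perturbations. Adding vectors of norm at most $b$ to the differences $g_0-g_i$ changes $c_\theta(v)$ by at most $b\|v\|$. It then holds with $(\ell,R)$ replaced by $(\ell+b/r,\,2R)$.

### 5.2 Convergence Analysis with Nonconvex Objectives

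We first compare one sweep with a trust-region step.

**Proposition 1.** *Under Assumptions 1 and 2, for every $n$ and every $\rho\ge16R$,*

$$\mathcal D_\rho(\theta_n)\le\Big(\frac{2\rho}r+(J+2)^2\Big)\big(L_0(\theta_n)-L_0(\theta_{n+1})\big)+4^{1-J}\Lambda R\rho.\tag{4}$$

The largest curvature $\Lambda$ appears only in the last term, which decays exponentially in the sweep length. The proof uses the assumptions only within distance $2r$ of $\theta_n$, so $H$ may differ between sweeps in this proposition.

**Theorem 1.** *Under Assumptions 1 and 2, let $\Delta=L_0(\theta_0)-\inf L_0<\infty$. Then $L_0$ never increases along the iterates, and*

$$\frac1N\sum_{n<N}\mathcal D_{16R}(\theta_n)\le\Big(\frac{32R}r+(J+2)^2\Big)\frac\Delta N+4^{3-J}\Lambda R^2,$$

$$\min_{n<N}\ \min_{w\in\mathcal W}\|G(\theta_n)w\|^2\le\max\Big\{\frac{4\ell\Delta}N,\ \frac{4\Delta^2}{r^2N^2}\Big\}.$$

The first bound gives stationarity for $L_0$ in the preconditioned geometry. The second gives Pareto stationarity with no dependence on $\Lambda$.

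### 5.3 Convergence Analysis with Convex Objectives

**Assumption 3.** Each $L_i$ is convex. For some $q\ge1$, $L_0$ is $(1/q)$-strongly convex in $\|\cdot\|_M$, with minimizer $\theta^*$. For every $w\in\mathcal V$, the loss $\sum_iw_iL_i$ has a minimizer within Euclidean distance $B$ of $\theta^*$.

**Theorem 2.** *Under Assumptions 1–3, put $D=16qR+B+\|\theta_0-\theta^*\|$. If $N\ge64J^2D/r+2qJ(J+2)^2$, then*

$$L_0(\theta_N)-L_0(\theta^*)\le5\cdot2^{-J}\Lambda D^2.$$

*Hence, with $J=\lceil\log_2(2+5\Lambda D^2/\epsilon)\rceil$, the number of iterations needed for accuracy $\epsilon$ is*

$$O\big(J^3D/r+qJ^4\big)=\widetilde O(D/r).\tag{5}$$

The dependence on $R/r$ is tight for Algorithm 1 up to logarithms. Take $L_i=\frac12\|\theta-a_i\|^2$, where the $a_i$ are $\pm e_1,\dots,\pm e_m$, with uniform $\widetilde w$, $\ell=0$, $R=1$ and $r=m^{-1/2}$. At $\theta=xe_1$ with $x>0$, step $j$ moves along the axis by $2^{-j}r$ if $2^{-j}<x$ and does not move otherwise. A sweep thus reduces $x$ by at most $2rx$.

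### 5.4 Multi-task Regression

We now take uniform $\widetilde w$ and

$$L_i(\theta)=\tfrac12(\theta-a_i)^\top H(\theta-a_i)+\tfrac\mu2\|\theta\|^2,\qquad\mu\ge0.\tag{6}$$

Up to constants, these are the ridge risks of linear tasks with shared feature covariance $H$ and coefficient vectors $a_i$. Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of $H$, and put $\gamma_{m+1}=0$. Assume $\nu:=\gamma_m+\mu>0$, so that the condition number is $\kappa=(\gamma_1+\mu)/\nu$. Write $b_i=a_i-\frac1K\sum_ja_j$, and fix $1\le k\le m$.

**Corollary 1 (Any number of tasks).** *Let $P$ be the orthogonal projection onto the span of the top $k$ eigenvectors of $H$. Suppose that $\|b_i\|\le R$ for all $i$, and that $\operatorname{conv}\{Pb_i\}$ contains the ball of radius $r$ about $0$ in the range of $P$. With $\ell=\mu+2\gamma_{k+1}R/r$, SweepGrad reaches accuracy $\epsilon$ in*

$$\widetilde O\Big(\frac Rr+\frac{R^2}{r^2}\frac{\gamma_{k+1}}\nu+\frac{\|\theta_0-\theta^*\|}r\Big)$$

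*iterations.*

For $k+1$ tasks in general position, the condition holds with some $r>0$ that does not depend on the eigenvalues. In particular, two tasks whose coefficients differ along the top eigenvector reduce the dependence on $\gamma_1$ to logarithms.

For random tasks the geometry can be computed. Define

$$\tau_k=\Big(\frac1k\sum_{j>k}\gamma_j^2\Big)^{1/2},\qquad\kappa_k=1+\frac{\tau_k}\nu.\tag{7}$$

**Corollary 2 (Gaussian tasks).** *Let the $a_i$ be independent $\mathcal N(a,\sigma^2I)$ vectors, and let $K\ge384k$. Set $r=\sigma/6$ and $\ell=\mu+\tau_k$. With probability at least $1-1/K-2e^{-K/384}$, the following iteration bounds hold for every $\theta_0$ and $\epsilon$:*

$$\text{SweepGrad: }\ \widetilde O\Big(\kappa_k\sqrt{k+\log K}+\frac{\|\theta_0-\theta^*\|}\sigma\Big),\qquad\text{SweepGrad-Cap: }\ \widetilde O\Big(\kappa_k+\frac{\|\theta_0-\theta^*\|}\sigma\Big).$$

*If $k=m$ and $\mu=0$, one event serves for all $H\succ0$ and all common translations of the $a_i$.*

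The dimension may be far larger than $K$. For example, let $\gamma_j=j^{-\beta}$ for a fixed $\beta>1/2$, and let $\mu=k^{-\beta}$. Then $\kappa=\Theta(k^\beta)$ and $\kappa_k=O(1)$. From distance $O(\sigma)$, SweepGrad-Cap needs only polylogarithmically many iterations in every dimension.

### 5.5 Separation from Scalarization

A *scalarized method* chooses, at each iteration, a point $\theta$ and weights $w\in\mathcal W$, and observes $G(\theta)w$. Its choices and its output may depend arbitrarily on earlier observations. This class includes momentum, Adam and gradient-based quasi-Newton methods, with fixed or changing weights.

**Theorem 3.** *Fix $\sigma>0$, vectors $b_1,\dots,b_K$ with sum zero, and an integer $0\le t\le(m-2)/3$. For every deterministic scalarized method there is an instance of (6) with*

$$\mu=0,\qquad a_i=\theta^*+b_i,\qquad\|\theta^*\|=\sigma,\qquad 4m^{-2}I\preceq H\preceq4I,$$

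*on which the output $\widehat\theta$ after $t$ iterations satisfies*

$$\frac{L_0(\widehat\theta)-L_0(\theta^*)}{L_0(0)-L_0(\theta^*)}\ge\frac1{2t+1}>\frac1m.$$

*Now let $K=384m$, and draw the $b_i$ as in Corollary 2. With the probability stated there, on every such instance and from $\theta_0=0$, SweepGrad brings this ratio below $1/m$ in $O(\sqrt m\log^3m)$ iterations. SweepGrad-Cap does so in $O(\log^4m)$ iterations.*

The comparison counts rounds of gradient evaluation. A full gradient of $L_0$ also involves all $K$ tasks, but our methods must in addition store the task gradients and solve (2). We do not claim a saving in arithmetic operations.

## 6 Conclusion

The path from MGDA to GD carries curvature information that a weighted gradient discards. When conflict follows curvature, sweeping $\lambda$ uses this information, and it can beat every deterministic scalarized method on the average loss itself. Our results are theoretical and assume exact gradients. Three questions remain open: how much of the gain survives minibatch noise, whether a monotone schedule for $\lambda$ suffices, and how closely neural networks satisfy Assumption 2.

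## References

- E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
- Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning. arXiv:2305.20057, 2023.
- D. Davis, L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. Preprint, 2022.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- Y. Efroni et al. Aligned multi objective optimization. Preprint, 2025.
- Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
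- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.
- N. Le Roux, P.-A. Manzagol, Y. Bengio. Topmoumoute online natural gradient algorithm. *NeurIPS*, 2007.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- B. Liu et al. Conflict-averse gradient descent for multi-task learning. *NeurIPS*, 2021.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- D. Peaceman, H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 1955.
- Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.
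- P. Xiao, H. Ban, K. Ji. Direction-oriented multi-objective learning: simple and provable stochastic algorithms. arXiv:2305.18409, 2023.
- D. Xin et al. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.
- T. Yu et al. Gradient surgery for multi-task learning. *NeurIPS*, 2020.
- Q. Zhang, P. Xiao, S. Zou, K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025.

# Supplementary Materials

## A Notations for Technical Proofs

For one iteration at $\theta$, write

$$s=\frac1{1+\lambda},\qquad\bar d=s\,d_\lambda=G\big((1-s)\widetilde w+sw_\lambda\big).\tag{8}$$

The next iterate is $\theta-u$, where $u$ is a nonnegative multiple of $\bar d$. If $\bar d\ne0$, then $\|u\|=\min\{\|\bar d\|/(2\ell),\,sr\}$. We write $\delta=L_0(\theta)-L_0(\theta-u)$ for the decrease.

## B Detailed Proofs for General Objectives

We begin with three auxiliary lemmas.

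**Lemma 1.** *For every $v$, we have $\langle g_0,v\rangle\le\langle\bar d,v\rangle+s\,c_\theta(v)$. Equality holds when $v$ is a nonnegative multiple of $\bar d$.*

*Proof.* By (8), $g_0-\bar d=s(g_0-Gw_\lambda)$, which gives the inequality. The optimality condition for (2) is $\langle Gw-Gw_\lambda,\bar d\rangle\ge0$ for all $w\in\mathcal V$. Hence $w_\lambda$ attains the maximum in (3) at $v=\bar d$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, every iteration satisfies*

$$\|u\|_M^2\le2\delta,\qquad\|\bar d\|\le\max\Big\{\frac{2\delta}{sr},\ 2\sqrt{\ell\delta}\Big\}.$$

*Proof.* The claim is trivial if $\bar d=0$. Otherwise,

$$\|u\|_M^2\le\|u\|\|Hu\|+\ell\|u\|^2\overset{(i)}\le\frac{\|u\|}r c_\theta(u)+2\ell\|u\|^2\overset{(ii)}\le s\,c_\theta(u)+\|\bar d\|\|u\|\overset{(iii)}=\langle g_0,u\rangle.$$

Here $(i)$ uses Assumption 2, $(ii)$ uses the formula for $\|u\|$, and $(iii)$ is Lemma 1. Assumption 1 gives $\delta\ge\langle g_0,u\rangle-\frac12\|u\|_M^2\ge\frac12\langle g_0,u\rangle$. Therefore $2\delta\ge\|u\|_M^2$, and

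$$2\delta\ge\|\bar d\|\|u\|=\min\big\{\|\bar d\|^2/(2\ell),\ sr\|\bar d\|\big\}.$$

Rearranging gives the second claim. ∎

The next lemma splits a trust-region step into one piece for each value of $\lambda$. The sharpest coordinates go into the shortest piece.

**Lemma 3.** *Let $\|x\|\le\rho$ and $s_j=2^{-j}$. There is a decomposition $x=\sum_{j=0}^{J-1}v_j$ such that*

$$\|v_j\|\le\rho s_j,\qquad\sum_j\|v_j\|_M^2\le\|x\|_M^2,\qquad\sum_js_j\|Mv_j\|\le\frac4\rho\|x\|_M^2+4^{1-J}\Lambda\rho.$$

*Proof.* Work in an orthonormal eigenbasis of $M$, with eigenvalues $\omega_1\ge\dots\ge\omega_m$. Starting at $0$, place consecutive intervals $I_1,\dots,I_m$ of lengths $x_1^2,\dots,x_m^2$ on the real line. Also starting at $0$, place consecutive windows $W_{J-1},\dots,W_0$, in that order, with $|W_j|=\rho^2s_j^2$. The windows cover the intervals because $\|x\|\le\rho$.

Let $f_{ji}=|I_i\cap W_j|/|I_i|$, with $f_{ji}=0$ if $x_i=0$. Define

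$$(v_j)_i=f_{ji}x_i,\qquad E_j=\sum_if_{ji}\,\omega_ix_i^2.$$

Then $\sum_jv_j=x$ and $\sum_jE_j=\|x\|_M^2$. Since $f_{ji}^2\le f_{ji}$, we have $\|v_j\|^2\le|W_j|$ and $\|v_j\|_M^2\le E_j$. This proves the first two claims.

Suppose that $j\le J-2$ and $v_j\ne0$. Let $\omega$ be the largest $\omega_i$ with $f_{ji}>0$. The preceding window $W_{j+1}$ is completely filled by intervals whose eigenvalues are at least $\omega$. Thus $E_{j+1}\ge\omega\rho^2s_j^2/4$, and

$$s_j\|Mv_j\|\le\omega\rho s_j^2\le4E_{j+1}/\rho.$$

For $j=J-1$, use $s_j\|Mv_j\|\le\Lambda\rho s_j^2=4^{1-J}\Lambda\rho$. Summing over $j$ proves the third claim. ∎

### B.1 Proof of Proposition 1

Let $y_j$ be the point at step $j$ of the sweep, so that $y_0=\theta_n$. Let $\bar d_j,u_j,\delta_j$ be the corresponding quantities, and note that $s_j=2^{-j}$. Put $\Gamma=\sum_j\delta_j=L_0(\theta_n)-L_0(\theta_{n+1})$.

Fix $x$ with $\|x\|\le\rho$, and decompose it by Lemma 3. Lemmas 1 and 2, Assumption 2 and $M\succeq\ell I$ give

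$$\langle g_0(y_j),v_j\rangle\le\|\bar d_j\|\|v_j\|+Rs_j\|Mv_j\|\le\frac{2\rho}r\delta_j+2\sqrt{\delta_j}\,\|v_j\|_M+Rs_j\|Mv_j\|.$$

Summing, and using Cauchy–Schwarz and Lemma 3, we obtain

$$\sum_j\langle g_0(y_j),v_j\rangle\le\frac{2\rho}r\Gamma+2\sqrt\Gamma\|x\|_M+\frac{4R}\rho\|x\|_M^2+4^{1-J}\Lambda R\rho.\tag{9}$$

It remains to account for the movement within the sweep. By Assumption 1 and Lemma 2,

$$\|g_0(y_0)-g_0(y_j)\|_{M^{-1}}\le\sum_{i<j}\|u_i\|_M\le\sqrt{2j\Gamma}.$$

Since $\sum_{j<J}2j\le J^2$, Cauchy–Schwarz gives

$$\sum_j\langle g_0(y_0)-g_0(y_j),v_j\rangle\le J\sqrt\Gamma\|x\|_M.\tag{10}$$

Add (9) and (10). Using $4R/\rho\le\frac14$ and $(J+2)\sqrt\Gamma\|x\|_M\le(J+2)^2\Gamma+\frac14\|x\|_M^2$, we get

$$\langle g_0(\theta_n),x\rangle-\tfrac12\|x\|_M^2\le\Big(\frac{2\rho}r+(J+2)^2\Big)\Gamma+4^{1-J}\Lambda R\rho.$$

Maximizing over $x$ proves (4). ∎

### B.2 Proof of Theorem 1

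Lemma 2 gives $\delta\ge0$ at every iteration. The first bound follows by summing (4) with $\rho=16R$.

For the second, the first iteration of some sweep has $\delta\le\Delta/N$. At that iteration $s=1$ and $\bar d=G(\theta_n)w$ for some $w\in\mathcal W$. The bound on $\|\bar d\|$ in Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 2

Put $X=D/r\ge16q$ and $\Delta_n=L_0(\theta_n)-L_0(\theta^*)$. By monotonicity, it suffices to treat $N=\lceil64J^2X+2qJ(J+2)^2\rceil$.

**Distance to the minimizer.** By (8), $\bar d$ is the gradient of $\sum_iw_iL_i$ for some $w\in\mathcal V$. Let $\theta_w$ be a minimizer of this loss within distance $B$ of $\theta^*$. Convexity gives $\langle u,\theta-\theta_w\rangle\ge0$, so $\langle u,\theta-\theta^*\rangle\ge-B\|u\|$. Hence

$$\|\theta-u-\theta^*\|^2\le\|\theta-\theta^*\|^2+2B\|u\|+\|u\|^2.$$

Since $\|u_j\|\le2^{-j}r$, a sweep increases the squared distance by at most $4Br+\frac43r^2\le4r^2X$. For all $n\le N$, it follows that

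$$\|\theta_n-\theta^*\|\le r\sqrt{X^2+4nX}\le q\rho,\qquad\text{where }\ \rho:=\frac rq\big(X+2\sqrt{NX}\big)\ge16R.$$

**Contraction.** Let $e=\theta_n-\theta^*$. Strong convexity gives $\langle g_0(\theta_n),e\rangle\ge\Delta_n+\frac1{2q}\|e\|_M^2$. The vector $x=e/q$ is feasible in Definition 1, so $\mathcal D_\rho(\theta_n)\ge\Delta_n/q$. Proposition 1 now yields $\Delta_n\le C(\Delta_n-\Delta_{n+1})+\eta$, where

$$C=2X+4\sqrt{NX}+q(J+2)^2,\qquad\eta=4^{1-J}\Lambda Rr\big(X+2\sqrt{NX}\big).$$

Thus $\Delta_{n+1}-\eta\le(1-1/C)(\Delta_n-\eta)$, and so $\Delta_N\le\Delta_0\exp(-N/C)+\eta$.

**Constants.** The choice of $N$ gives $4J\sqrt{NX}\le N/2$ and $J\big(2X+q(J+2)^2\big)\le N/2$. Therefore $N/C\ge J$. Since $\Delta_0\le\Lambda D^2/2$, the first term is at most $\frac12\,2^{-J}\Lambda D^2$.

Next, $q\le X/16$ and $(J+2)^2\le9J^2$ imply $N\le66J^3X$. Hence $X+2\sqrt{NX}\le18J^{3/2}X$. Using $R\le D/16$ and $J^{3/2}\le2^J$, we obtain $\eta\le\frac92\,2^{-J}\Lambda D^2$. Adding the two terms proves the bound, and (5) follows by counting $NJ$ iterations. ∎

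## C Detailed Proofs for Multi-task Regression

Write $b_w=\sum_iw_ib_i$ and $Q=HM^{-1}$. The matrix $Q$ is symmetric, and $\|Q\|\le1$.

**Lemma 4.** *In model (6), $c_\theta(v)=\max_{w\in\mathcal V}\langle b_w,Hv\rangle$. Suppose that $\ell\ge\mu$ and $\|Qb_w\|\le R$ for all $w\in\mathcal V$. Then Assumption 1 and the upper bound in Assumption 2 hold. Assumption 3 holds with $q=1+(\ell-\mu)/\nu$ and $B=qR$.*

*Proof.* We have $g_0-Gw=Hb_w$ and $\langle b_w,Hv\rangle=\langle Qb_w,Mv\rangle\le R\|Mv\|$. The Hessian of $L_0$ satisfies $M/q\preceq H+\mu I\preceq M$. Finally, the minimizer $\theta_w$ of $\sum_iw_iL_i$ satisfies

$$\theta_w-\theta^*=(H+\mu I)^{-1}M\,Qb_w.$$

The matrices commute, so $\|(H+\mu I)^{-1}M\|\le q$. ∎

### C.1 Proof of Corollary 1

We have $\|Qb_w\|\le R$, so Lemma 4 applies with $q=1+2R\gamma_{k+1}/(r\nu)$. Since $\|(I-P)Hv\|\le\gamma_{k+1}\|v\|$ and $r\le R$,

$$c_\theta(v)\ge r\|PHv\|-R\gamma_{k+1}\|v\|\ge r\|Hv\|-(r+R)\gamma_{k+1}\|v\|\ge r\big(\|Hv\|-\ell\|v\|\big).$$

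Apply Theorem 2 with $D=17qR+\|\theta_0-\theta^*\|$. ∎

### C.2 Proof of Corollary 2

We use three standard facts (Ledoux and Talagrand, 1991; Halko et al., 2011, Section 10).

- **(F1)** A $\beta$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr(F>\mathbb EF+t)\le\exp(-t^2/(2\beta^2))$ for $t\ge0$.
- **(F2)** An $m\times K$ standard Gaussian matrix $\Xi$ satisfies $\mathbb E\|Q\Xi\|\le\|Q\|\sqrt K+\|Q\|_F$.
- **(F3)** For i.i.d. integrable vectors $Y_l$ and independent random signs $\varepsilon_l$, symmetrization and contraction give
$$\mathbb E\sup_{\|z\|\le1}\Big(\mathbb E|\langle Y_1,z\rangle|-\frac1p\sum_{l=1}^p|\langle Y_l,z\rangle|\Big)\le2\,\mathbb E\Big\|\frac1p\sum_{l=1}^p\varepsilon_lY_l\Big\|.$$

Write $a_i=a+\sigma\xi_i$ and $\Xi=(\xi_1,\dots,\xi_K)$, so that $b_w=\sigma\Xi(w-\widetilde w)$. Since $\ell\ge\tau_k$,

$$\|Q\|_F^2=\sum_j\frac{\gamma_j^2}{(\gamma_j+\ell)^2}\le2k.$$

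**Lower bound on the conflict.** Form $p=\lfloor K/2\rfloor\ge K/3\ge128k$ pairs of tasks. The vectors $\zeta_l=(\xi_{2l}-\xi_{2l-1})/\sqrt2$ are independent standard Gaussians. Given $v$, assign weight $2/K$ to the member of each pair with the larger $\langle\xi_i,Hv\rangle$, and weight $0$ to the other. An unpaired task keeps weight $1/K$. These weights are feasible for both algorithms, so

$$c_\theta(v)\ge\frac{\sqrt2\,\sigma}3\cdot\frac1p\sum_l|\langle\zeta_l,Hv\rangle|.\tag{11}$$

We bound this average uniformly, following Plan and Vershynin (2014). Let

$$Z=\sup_{\|z\|\le1}\Big(\sqrt{2/\pi}\,\|Qz\|-\frac1p\sum_l|\langle\zeta_l,Qz\rangle|\Big).$$

By (F3), $\mathbb EZ\le2\sqrt{2k/p}\le\frac14$. The function $Z$ is $p^{-1/2}$-Lipschitz in $(\zeta_1,\dots,\zeta_p)$. By (F1), $Z\le\frac38$ except with probability $e^{-p/128}\le e^{-K/384}$. On this event, homogeneity with $z=Mv$ gives

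$$\frac1p\sum_l|\langle\zeta_l,Hv\rangle|\ge\tfrac34\|Hv\|-\tfrac38\|Mv\|\ge\tfrac38\big(\|Hv\|-\ell\|v\|\big).$$

Since $c_\theta\ge0$ and $\sqrt2/8>1/6$, inequality (11) gives the lower bound in Assumption 2 with $r=\sigma/6$.

**Upper bound for SweepGrad.** By (F1) and a union bound, $\max_i\|Q\xi_i\|\le\sqrt{2k}+2\sqrt{\log K}$ except with probability $1/K$. Lemma 4 then applies with $R=2\sigma(\sqrt{2k}+2\sqrt{\log K})$.

**Upper bound for SweepGrad-Cap.** Capped weights satisfy $\|w-\widetilde w\|\le K^{-1/2}$. By (F2), $\mathbb E\|Q\Xi\|\le1.1\sqrt K$. By (F1), $\|Q\Xi\|\le2\sqrt K$ except with probability $e^{-0.4K}$. Lemma 4 then applies with $R=2\sigma$.

In both cases $q=\kappa_k$, and Theorem 2 applies with $D=17\kappa_kR+\|\theta_0-\theta^*\|$. If $k=m$ and $\mu=0$, then $\ell=0$ and $Q=I$, so the events do not depend on $H$. A common translation of the $a_i$ leaves every $b_w$ unchanged. ∎

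### C.3 Proof of Theorem 3

**Lower bound.** We reduce a weighted gradient to one matrix–vector product, and then use the classical resisting oracle (Nemirovski and Yudin, 1983; Nesterov, 2004).

Let $p=2t+1$. Let $A_j$ be the $j\times j$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it, and recall that $(A_j^{-1})_{11}=j/(j+1)$. For a matrix $U=(z_1,\dots,z_p)$ with orthonormal columns, put

$$H=I+U(A_p-I)U^\top,\qquad\theta^*=\beta UA_p^{-1}e_1,\qquad\beta=\sigma/\|A_p^{-1}e_1\|.$$

Then $\|\theta^*\|=\sigma$. The eigenvalues of $A_p$ are $4\sin^2\frac{j\pi}{2(p+1)}$ for $j=1,\dots,p$, so $4m^{-2}I\preceq H\preceq4I$. A query $(\theta,w)$ returns

$$G(\theta)w=v+U(A_p-I)U^\top v-\beta z_1,\qquad v:=\theta-b_w.\tag{12}$$

We choose $U$ as the method runs. After query $j$, with associated vector $v_j$, choose $z_j$ orthogonal to $z_1,\dots,z_{j-1}$ and to $v_1,\dots,v_j$. After the output is announced, choose the remaining columns orthogonal to all earlier columns, to $v_1,\dots,v_t$ and to $\widehat\theta$. Each choice has at most $3t+1<m$ linear constraints, so it is possible.

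The vector $U^\top v_j$ is supported on the first $j-1$ coordinates. Since $A_p$ is tridiagonal, answer $j$ in (12) involves only $v_j$ and $z_1,\dots,z_j$. All answers are therefore consistent with the final instance.

The vector $y=U^\top\widehat\theta$ is supported on the first $t$ coordinates. Hence

$$L_0(\widehat\theta)-L_0(0)\ge\tfrac12y^\top A_py-\beta y_1\ge-\frac{\beta^2}2\frac t{t+1},\qquad L_0(\theta^*)-L_0(0)=-\frac{\beta^2}2\frac{2t+1}{2t+2}.$$

The ratio in the theorem is thus at least $1-\frac{2t}{2t+1}=\frac1{2t+1}$.

**Upper bounds.** Use the event of Corollary 2 with $k=m$ and $\mu=0$, which covers all these instances at once. We have $q=1$, $\Lambda\le4$, $r=\sigma/6$ and $\|\theta_0-\theta^*\|=\sigma$. The initial gap is at least $2\sigma^2/m^2$, so accuracy $\epsilon=\sigma^2/m^3$ suffices.

By Section C.2, $D/r=O(\sqrt m)$ for SweepGrad and $D/r=O(1)$ for SweepGrad-Cap. In both cases $J=O(\log m)$, and (5) gives the stated bounds. ∎
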